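# Arithmetic Limits on the Complexity of Balanced, Asymptotically Optimal Cascaded Coded Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascaded coded distributed computing (CDC) with $K$ nodes, each of $N$ input files is mapped by $r\ge2$ nodes and each of $Q$ output functions is computed by $s$ nodes. If the work is balanced and $r+s=o(K)$, the best communication load is asymptotic to $s/(r+s-1)$. We study how small $N$ and $Q$ can be at this load. For fixed $r$ and $s$ we determine both orders exactly:
$$N=\Theta\big(K^{(r-1)/d+1}\big),\qquad Q=\Theta\big(K^{s/d}\big),\qquad d=\gcd(r-1,s).$$
A scheme over $\mathbb F_2$ attains both. The converse is information-theoretic. It holds for all balanced placements and assignments and for arbitrary nonlinear Shuffle codes, even if the load exceeds the optimum by a small constant depending on $r$, $s$ and the degree of balance. We also treat growing parameters, with $r+s\to\infty$, $r+s=o(K)$ and $(r-1)/s\to\lambda\in(0,\infty]$. There, balanced asymptotically optimal schemes with $N$ and $Q$ polynomial in $K/(r+s)$ exist if and only if $\lambda$ is a rational number.

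## I. Introduction

Coded distributed computing, introduced by Li *et al.* [1], uses repeated Map computations to shorten the Shuffle phase of MapReduce. Every file is mapped at $r$ nodes, so one coded broadcast can serve several receivers. In the cascaded version every output function is also evaluated at $s$ nodes, which prepares replicated inputs for a later job.

The scheme of [1] has load at most
$$\theta:=\frac{s}{r+s-1},$$
and no balanced scheme does substantially better when $K\gg r$ (Lemma 1). Its drawback is that it needs $\binom Kr$ files and $\binom Ks$ functions.

### A. Research Motivation

Several constructions reduce these two numbers, each at a price.

- The schemes of Jiang and Qu [3] have $Q\le K$, but for fixed $r,s$ their load stays bounded away from $\theta$.
- The hypercube scheme of Woolsey, Chen and Ji [4] approaches $\theta$ for $r=s$, with $N=Q=(K/r)^r$.
- The design-based schemes of [5], [6] have $N=Q\le K$. They require $r=s$ or $r+s=K$, and their optimality results concern growing $r$ and $s$.
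- Zhang, Wu, Cheng and Wu [2], the work closest to ours, approach $\theta$ with $Q=K/s$ and $N=\Theta(K^{(r-1)/s+1})$. They require $s\mid K$ and $s\mid(r-1)$.

The last result shows that the exponents $r$ and $s$ of [1] can be lowered at no asymptotic cost in load. It does so only under a divisibility condition. *Do such arithmetic conditions come from the constructions, or does the problem impose them?*

The converse bounds in [1], [2], [4], [7] concern the load and do not answer this question. In coded caching, which corresponds to $s=1$, lower bounds on the number of packets are known within the class of placement delivery arrays [8]–[10]. For fixed $r$, the recent rate-optimal device-to-device schemes of [11] save constant factors. We know of no earlier bound that determines the exponent of $N$ or $Q$ for general $(r,s)$ under arbitrary codes with nearly optimal load. For $N$ this appears to be new even when $s=1$.

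### B. Contributions and Paper Organization

All results concern balanced schemes with $r\ge2$ in the model of Section II.

- For fixed $r,s$, the least orders of $N$ and $Q$ at load $\theta+o(1)$ are $K^{(r-1)/d+1}$ and $K^{s/d}$, where $d=\gcd(r-1,s)$.
- In that regime, $Q=O(K)$ is therefore possible exactly when $s\mid(r-1)$, and the scheme of [2] has the optimal orders of $N$ and $Q$. When $d=1$, which includes $s=1$ and $r=s$, the orders in [1] cannot be improved.
- When $r+s\to\infty$ with $r+s=o(K)$, and $(r-1)/s$ has a nonzero limit, complexity polynomial in $K/(r+s)$ is compatible with asymptotic optimality exactly when the limit is finite and rational.

The converses are the main contribution. Our construction combines the placement idea of [2] with the leader-based XOR code of Yu, Maddah-Ali and Avestimehr [12]. Our converse starts from the induction of [1], [7] and studies its slack as a submodular function. Submodularity was used to strengthen index coding bounds in [14], and conditioning on a small random set is in the spirit of the pinning method [15].

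Section II gives the model and Section III the results. Section IV presents an example, Section V the general scheme, and Section VI concludes. The Appendices contain the remaining proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. A set function $e$ is *submodular* if $e(\mathcal E\cup\mathcal F)+e(\mathcal E\cap\mathcal F)\le e(\mathcal E)+e(\mathcal F)$, and *supermodular* if $-e$ is submodular. Throughout,
$$m=r+s,\qquad \theta=\frac{s}{m-1},\qquad M=\frac Km .$$

## II. System Model

We use the model of [1], [2]. File $n\in[N]$ is stored by a set $\mathcal D_n$ of exactly $r\ge2$ nodes. Function $q\in[Q]$ is assigned to a set $\mathcal A_q$ of exactly $s$ nodes. The intermediate values (IVs) $v_{q,n}$ are independent uniform strings of $T$ bits.

*Map Phase:* Node $k$ computes every $v_{q,n}$ with $k\in\mathcal D_n$.

*Shuffle Phase:* Node $k$ broadcasts a message $X_k$ of $l_k$ bits, which is an arbitrary function of the IVs it has computed.

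*Reduce Phase:* From $X=(X_1,\dots,X_K)$ and its own IVs, node $k$ recovers without error every $v_{q,n}$ with $k\in\mathcal A_q$.

The communication load is $L=\sum_k l_k/(NQT)$. A scheme is *$C$-balanced* if each node stores at most $CrN/K$ files and is assigned at most $CsQ/K$ functions. Thus $C=1$ means equal shares. A sequence of schemes is *balanced* if it is $C$-balanced for some constant $C$.

**Lemma 1** (from [1], [7]). *Every $C$-balanced scheme has $L\ge\theta(1-Cr/K)$. The scheme of [1] is $1$-balanced and has $L\le\theta$.*

The lower bound is rederived in Appendix A. In view of Lemma 1, a sequence of schemes with $M\to\infty$ is called *asymptotically optimal* if $L/\theta\to1$.

## III. Main Results

In Theorems 1 and 2 and Corollary 1, let
$$d=\gcd(r-1,s),\qquad a=\frac{r-1}{d},\qquad b=\frac sd .$$

**Theorem 1 (Achievable Scheme).** *Let $K=d\Lambda$ for an integer $\Lambda\ge a+b$, and let $T$ be divisible by $a+1,\dots,a+b$. There is a $1$-balanced scheme that uses only XOR operations and has*
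$$N=(K-r+1)\binom\Lambda a,\qquad Q=\binom\Lambda b,$$
$$L=\sum_{i=0}^{\min\{a,b\}}\frac{\binom ai\binom{\Lambda-a}{b-i}}{\binom\Lambda b}\cdot\frac{b-i}{a+b-i}\le\theta. \tag{1}$$

The proof is in Section V. For $b=1$, the values of $N$, $Q$ and $L$ are those of [2].

**Theorem 2 (Converse Bound).** *For all $r\ge2$, $s\ge1$ and $C\ge1$ there is $\delta=\delta(r,s,C)>0$ with the following property. For all $K$ and $T$, every $C$-balanced scheme with $L\le\theta+\delta$ satisfies*
$$N\ge\delta K^{a+1}\qquad\text{and}\qquad Q\ge\delta K^{b}.$$

The two bounds hold separately, so using more files cannot lower the exponent of $Q$, and vice versa. If $d\nmid K$, we apply Theorem 1 and leave fewer than $d$ nodes idle. This gives the following.

**Corollary 1.** *Fix $r\ge2$ and $s\ge1$, and let $K\to\infty$. Among balanced asymptotically optimal sequences, the least orders of $N$ and $Q$ are $K^{a+1}$ and $K^b$. They are attained simultaneously over $\mathbb F_2$.*

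**Theorem 3 (Growing Parameters).** *Let $m\to\infty$, $M\to\infty$ and $(r-1)/s\to\lambda\in(0,\infty]$. Every balanced asymptotically optimal sequence of schemes satisfies the following.*

1. *If $\lambda=a/b$ in lowest terms, then $N=\Omega(M^a)$ and $Q=\Omega(M^b)$.*
2. *If $\lambda$ is irrational, then both $N$ and $Q$ grow faster than every power of $M$.*
3. *If $\lambda=\infty$, then $N$ grows faster than every power of $M$.*

*Conversely, in case 1 there are balanced asymptotically optimal schemes over $\mathbb F_2$ with $Q=O(M^b)$ and $N\le M^{a+1+o(1)}$. If also $r/\sqrt K\to\infty$, the latter bound improves to $N\le M^{a+o(1)}$.*

The lower bounds are proved in Appendices A and B, and the constructions for Theorem 3 are in Appendix C. The omitted case $\lambda=0$ has $\theta\to1$, so uncoded delivery is already asymptotically optimal there.

**Corollary 2.** *In the setting of Theorem 3, suppose that $m\le K^{\xi}$ for a constant $\xi<1$. If a balanced asymptotically optimal sequence has $N,Q=O(K)$, then $\lambda=a/b$ with $\max\{a,b\}\le1/(1-\xi)$. In particular, $\xi<1/2$ forces $r/s\to1$.*

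This follows from $M\ge K^{1-\xi}$.

### A. Performance Analysis

Table I compares the schemes for fixed $r,s$, with divisibility conditions on $K$ omitted.

**Table I. Orders of $N$ and $Q$ as $K\to\infty$**

| Result | Condition | $N$ | $Q$ | Limit of $L$ |
|---|---|---|---|---|
| [1] | none | $K^r$ | $K^s$ | $\theta$ |
| [3] | none | $K^{r-1}$ | $K$ | $\min\{s/(r-1),1\}$ |
| [4] | $r=s$ | $K^r$ | $K^s$ | $\theta$ |
| [2] | $b=1$ | $K^{a+1}$ | $K$ | $\theta$ |
| Theorem 1 | none | $K^{a+1}$ | $K^b$ | $\theta$ |
| Theorem 2 | any balanced scheme | $\Omega(K^{a+1})$ | $\Omega(K^b)$ | below $\theta+\delta$ |

The reason for the greatest common divisor is as follows. Few files or few functions force nodes to occur together in clusters. Near the optimal load, a cluster of two or more nodes must be a requester of a fraction $\theta=b/(a+b)$ of the IVs that involve a given node set. This is possible only if the numbers of such clusters in files and in functions are in the ratio $a:b$. Each cluster then costs a factor of order $K$, and the sender costs one more such factor in $N$.

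### B. Numerical Evaluations

Table II shows how irregularly the size of the scheme depends on $s$. The rows $s=10$ and $s=20$ are covered by [2]. In every row the scheme of [1] needs $\binom{100}{21}>10^{21}$ files.

**Table II. Theorem 1 for $K=100$ and $r=21$**

| $s$ | $(a,b)$ | $N$ | $Q$ | $L$ | Lower bound of Lemma 1 |
|---|---|---|---|---|---|
| 10 | (2,1) | 3,600 | 10 | 0.267 | 0.263 |
| 15 | (4,3) | 387,600 | 1,140 | 0.368 | 0.339 |
| 20 | (1,1) | 400 | 5 | 0.400 | 0.395 |
| 30 | (2,3) | 3,600 | 120 | 0.536 | 0.474 |

## IV. An Illustrative Example

Take $(K,r,s)=(8,3,4)$, so that $(d,a,b)=(2,1,2)$. Form the groups $\mathcal G_1=\{1,2\},\dots,\mathcal G_4=\{7,8\}$.

*1) Data Placement:* For each $h\in[4]$ and $j\notin\mathcal G_h$, one file is stored by $\mathcal G_h\cup\{j\}$. Thus $N=24$.

*2) Output Functions Assignment:* For each pair $\{f,g\}\subset[4]$, one function is assigned to $\mathcal G_f\cup\mathcal G_g$. Thus $Q=6$. Denote the IVs by $v_{fg}^{h,j}$.

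*3) Shuffle Strategy:* Consider the 18 IVs with $\{f,g,h\}=\{1,2,3\}$. In the first round, each node $j\in\{7,8\}$ sets
$$y_1=v_{23}^{1,j},\qquad y_2=v_{13}^{2,j},\qquad y_3=v_{12}^{3,j},$$
and sends $y_1\oplus y_2$ and $y_1\oplus y_3$. For $h\le3$, a node of $\mathcal G_h$ knows $y_h$ and obtains the other two values.

In the second round, each of the other 12 IVs is cut into three packets. Node 1 takes as $y_2$ and $y_3$ the first two packets of $v_{13}^{2,1}$ and of $v_{12}^{3,1}$. It forms $y_1$ from the third packets of $v_{23}^{1,3}$ and $v_{23}^{1,5}$, and sends the same two XORs. Nodes $2,\dots,6$ act symmetrically. The two rounds use $4T+8T$ bits.

Similarly, the 12 IVs with $\{f,g\}\cup\{h\}=\{1,2\}$ are delivered by pairwise XORs in $6T$ bits. There are four triples and six pairs, so $L=(48+36)/144=7/12$, as given by (1).

## V. Proof of Theorem 1

Partition the nodes into $\Lambda$ groups $\mathcal G_g=\{(g,u):u\in[d]\}$.

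### A. Data Placement

There is one file $(\mathcal H,j)$ for every $a$-subset $\mathcal H\subset[\Lambda]$ and every node $j$ outside the groups indexed by $\mathcal H$. It is stored by these groups and by $j$, hence by $ad+1=r$ nodes. This gives the stated $N$.

### B. Output Functions Assignment

There is one function for every $b$-subset $\mathcal F\subset[\Lambda]$. It is assigned to the $bd=s$ nodes in the groups indexed by $\mathcal F$. By symmetry, the scheme is $1$-balanced.

### C. Shuffle Phase and Reduce Phase

We use the following form of the code in [12].

**Lemma 2.** *Let $|\mathcal U|=a+b'$ with $b'\ge1$, and let $y_{\mathcal H}$ be strings of equal length indexed by the $a$-subsets of $\mathcal U$. For each $(a+1)$-subset $\mathcal Z$ put $z_{\mathcal Z}=\bigoplus_{g\in\mathcal Z}y_{\mathcal Z\setminus\{g\}}$. Fix $c\in\mathcal U$ and broadcast the $z_{\mathcal Z}$ with $c\in\mathcal Z$. For any $g\in\mathcal U$, a receiver that knows all $y_{\mathcal H}$ with $g\in\mathcal H$ recovers every $y_{\mathcal H}$ by XORs. The broadcast has $b'/(a+b')$ times the total length of the $y_{\mathcal H}$.*

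*Proof.* Suppose $c\notin\mathcal Z$. In the XOR of $z_{\mathcal Z'}$ over all $(a+1)$-subsets $\mathcal Z'$ of $\mathcal Z\cup\{c\}$, every string that appears does so twice. Hence $z_{\mathcal Z}$ is an XOR of broadcast strings. If $g\notin\mathcal H$, the only unknown term of $z_{\mathcal H\cup\{g\}}$ is $y_{\mathcal H}$. Finally, $\binom{a+b'-1}{a}/\binom{a+b'}{a}=b'/(a+b')$. ∎

Classify the IVs by $\mathcal U=\mathcal F\cup\mathcal H$, and write $|\mathcal U|=a+b'$. If $b'=0$, nothing needs to be sent. Otherwise let $v_{\mathcal H,j}$ be the concatenation of the IVs of file $(\mathcal H,j)$ in class $\mathcal U$. These blocks have equal length. Only groups in $\mathcal U$ request them, and group $g$ knows $v_{\mathcal H,j}$ whenever $g\in\mathcal H$.

*Round 1.* A node $j$ whose group is outside $\mathcal U$ knows $v_{\mathcal H,j}$ for all $\mathcal H\subset\mathcal U$. It applies Lemma 2 to these blocks.

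*Round 2.* Fix $u\in[d]$. For each $\mathcal H\subset\mathcal U$, cut each of the $b'$ blocks $v_{\mathcal H,(c,u)}$, $c\in\mathcal U\setminus\mathcal H$, into $a+b'$ equal packets. For $c\in\mathcal U\setminus\mathcal H$, let $y^c_{\mathcal H}$ be the first $b'$ packets of $v_{\mathcal H,(c,u)}$. Divide the remaining $ab'$ packets equally among $a$ strings $y^c_{\mathcal H}$, $c\in\mathcal H$. For each $c\in\mathcal U$, node $(c,u)$ knows $y^c_{\mathcal H}$ for every $\mathcal H$, and it applies Lemma 2 to these strings.

After both rounds, every group in $\mathcal U$ knows the whole class.

### D. Communication Load

An IV with $|\mathcal F\cap\mathcal H|=i$ has $b'=b-i$, and so it costs $T(b-i)/(a+b-i)\le\theta T$ bits. Averaging over $\mathcal F$ gives (1). ∎

## VI. Conclusion

For fixed $r\ge2$ and $s$, the orders of $N$ and $Q$ needed by balanced asymptotically optimal schemes are determined by $r$, $s$ and $\gcd(r-1,s)$, whatever code is used. For growing parameters with $r+s=o(K)$ and a nonzero limiting ratio $(r-1)/s$, complexity polynomial in $K/(r+s)$ requires that ratio to be rational.

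Three questions remain open. Our proof gives no explicit value of $\delta$. When $r\to\infty$ with $r=O(\sqrt K)$, it only places the exponent of $N$ between $a$ and $a+1$. The converses also do not cover $r+s$ proportional to $K$.

## Appendix A. A Structural Property of Nearly Optimal Schemes

### A. The slack of the converse

Let $\omega=(q,n)$ be uniform on $\Omega=[Q]\times[N]$, with law $\mu$. The random sets $A=\mathcal A_q$ and $D=\mathcal D_n$ are independent. The IVs computed by node $k$, requested by it, and involving it are indexed by
$$\mathcal I_k=\{\omega:k\in D\},\qquad \mathcal R_k=\{\omega:k\in A\setminus D\},\qquad \mathcal S_k=\mathcal I_k\cup\mathcal R_k .$$
For $x\in[K]^J$ put $\mathcal S^x=\mathcal S_{x_1}\cap\dots\cap\mathcal S_{x_J}$.

Inside an entropy or a mutual information, a subset of $\Omega$ stands for its IVs. All such quantities are divided by $NQT$, so that $H(\mathcal E)=\mu(\mathcal E)$. For any random variable $Y$ and any $\mathcal P\subseteq\Omega$, the function
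$$\mathcal E\mapsto I(Y;\mathcal E\mid\mathcal P)=\mu(\mathcal E\setminus\mathcal P)-H(\mathcal E\mid Y,\mathcal P) \tag{2}$$
is nondecreasing and supermodular. Enlarging $\mathcal E$ increases it by at most the measure added.

Define
$$w(\omega)=\frac{|A\setminus D|}{|A\cup D|-1},\qquad w(\mathcal E)=\mathbb E[w\mathbf 1_{\mathcal E}].$$
A direct calculation gives $0\le\theta-w(\omega)\le|A\cap D|/(m-1)$. By independence and balance,
$$\mathbb E|A\cap D|\le Crs/K,\qquad\text{so}\qquad w(\Omega)\ge\theta(1-Cr/K). \tag{3}$$
We measure the slack that remains after the IVs in $\mathcal E$ are revealed by
$$e_0(\mathcal E)=H(X\mid\mathcal E)-w(\Omega\setminus\mathcal E),\qquad e_1(\mathcal E)=\sum_kH(X_k\mid\mathcal E)-w(\Omega\setminus\mathcal E).$$

**Lemma 3.** *The functions $e_0$ and $e_1$ are submodular, $e_1\ge e_0\ge0$, and*
$$\sum_k\big[e_0(\mathcal E)-e_0(\mathcal E\cup\mathcal S_k)\big]\ge e_1(\mathcal E). \tag{4}$$

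*Proof.* Submodularity follows from (2), and $e_1\ge e_0$ from subadditivity of entropy. The encoding and decoding conditions give
$$I(X;\mathcal S_k\mid\mathcal E)=I(X;\mathcal I_k\mid\mathcal E)+\mu(\mathcal R_k\setminus\mathcal E)\ge H(X_k\mid\mathcal E)+\mu(\mathcal R_k\setminus\mathcal E). \tag{5}$$
Since $|A\cup D|\,w=w+|A\setminus D|$, we also have
$$\sum_kw(\mathcal S_k\setminus\mathcal E)=w(\Omega\setminus\mathcal E)+\sum_k\mu(\mathcal R_k\setminus\mathcal E).$$
Summing (5) over $k$ and subtracting this identity proves (4).

If $\mathcal E\ne\Omega$, the number $n_{\mathcal E}$ of nodes with $\mathcal S_k\not\subseteq\mathcal E$ is at least $r\ge2$. By (4) and $e_1\ge e_0$, the quantity $(n_{\mathcal E}-1)e_0(\mathcal E)$ is at least the sum of $e_0(\mathcal E\cup\mathcal S_k)$ over these nodes. Downward induction from $e_0(\Omega)=0$ gives $e_0\ge0$. ∎

In particular, $\varepsilon:=L-w(\Omega)\ge e_0(\emptyset)\ge0$. This is the bound of [7], and with (3) it gives the lower bound in Lemma 1.

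Let $\mathcal P_\ell$ be the union of $\mathcal S_u$ over $\ell$ independent uniform nodes $u$. By (4),
$$\mathbb Ee_0(\mathcal P_\ell)-\mathbb Ee_0(\mathcal P_{\ell+1})\ge\mathbb Ee_1(\mathcal P_\ell)/K\ge0.$$
Hence
$$\mathbb Ee_0(\mathcal P_\ell)\le\varepsilon\quad\text{for all }\ell,\qquad \sum_{\ell\ge0}\mathbb Ee_1(\mathcal P_\ell)\le K\varepsilon. \tag{6}$$

### B. Two inequalities for set functions

The first is the concavity of the Lovász extension of a supermodular function.

**Lemma 4** ([13]). *Let $\Phi$ be nondecreasing and supermodular with $\Phi(\emptyset)=0$. If $h=\sum_ic_i\mathbf 1_{\mathcal E_i}$ with $c_i\ge0$, then*
$$\sum_ic_i\Phi(\mathcal E_i)\le\int_0^\infty\Phi(\{h>u\})\,du.$$
*In particular, the sum is at most $c\,\Phi(\mathcal E)$ when $h\le c\mathbf 1_{\mathcal E}$.*

The second carries (6) from the large sets $\mathcal P_\ell$ to the much smaller sets $\mathcal S^x$.

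**Lemma 5.** *Let $e\ge0$ be submodular and let $\ell,J\ge1$. Let $\mathcal P=\mathcal P_{J(\ell-1)}$, and let $x$ be uniform on $[K]^J$ and independent of $\mathcal P$. Then*
$$\ell^J\,\mathbb E\big[e(\mathcal P\cup\mathcal S^x)-e(\mathcal P)\big]\le J\,\mathbb Ee(\mathcal P_\ell).$$

*Proof.* Fill a $J\times\ell$ array with independent uniform nodes. Let $\mathcal Z_i$ be the union of $\mathcal S_u$ over the entries $u$ of row $i$, and let $\mathcal Z=\bigcap_i\mathcal Z_i$. Submodularity and $e\ge0$ give $e(\mathcal Z)\le\sum_ie(\mathcal Z_i)$.

Let $\sigma\in[\ell]^J$ select one position in each row. Denote the selected nodes by $x(\sigma)$, and let $\mathcal P(\sigma)$ be the union of $\mathcal S_u$ over the entries in all other positions. Put $\mathcal E_\sigma=\mathcal S^{x(\sigma)}\setminus\mathcal P(\sigma)$.

An element $\omega$ lies in $\mathcal E_\sigma$ exactly when the positions whose entries belong to $A\cup D$ are the selected ones. So the $\mathcal E_\sigma$ are disjoint subsets of $\mathcal Z$, and $\mathcal Z\setminus\mathcal E_\sigma\subseteq\mathcal P(\sigma)$. Two uses of submodularity give
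$$\sum_\sigma\big[e(\mathcal P(\sigma)\cup\mathcal E_\sigma)-e(\mathcal P(\sigma))\big]\le\sum_\sigma\big[e(\mathcal Z)-e(\mathcal Z\setminus\mathcal E_\sigma)\big]\le e(\mathcal Z)-e\Big(\mathcal Z\setminus\bigcup_\sigma\mathcal E_\sigma\Big)\le e(\mathcal Z).$$
Each pair $(x(\sigma),\mathcal P(\sigma))$ is distributed as $(x,\mathcal P)$. Taking expectations proves the lemma. ∎

### C. The structural property

For a function $F$ of $x\in[K]^J$, write $\langle F\rangle=m^{-J}\sum_xF(x)$. The conclusions of the next lemma involve only the placement and the assignment.

**Lemma 6.** *Consider a balanced asymptotically optimal sequence with $M\to\infty$, in which either $(r,s)$ is fixed or $m\to\infty$. For every fixed $J\ge2$,*
$$\Big\langle\big(\mu(\mathcal R_{x_1}\cap\mathcal S^x)-\theta\mu(\mathcal S^x)\big)^+\Big\rangle=o(\theta), \tag{7}$$
$$\Big\langle\mathbf 1_{x_1\ne x_2}\big(\theta\mu(\mathcal S^x)-\mu((\mathcal R_{x_1}\cup\mathcal R_{x_2})\cap\mathcal S^x)\big)^+\Big\rangle=o(\theta). \tag{8}$$
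*If $m\to\infty$, then (7) also holds with the absolute value in place of the positive part.*

*Proof.* By (3), $\varepsilon=o(\theta)$. Let $\ell_0=\max\{1,\lceil M(\varepsilon/\theta)^{1/(J+2)}\rceil\}$. By (6), some $\ell\in[\ell_0,2\ell_0)$ has $\mathbb Ee_1(\mathcal P_\ell)\le K\varepsilon/\ell_0$. Put $t=\ell/M$. Then
$$t\to0,\qquad \varepsilon/t^{J+1}=o(\theta),\qquad \mathbb Ee_1(\mathcal P_\ell)\le2m\varepsilon/t. \tag{9}$$
Let $\mathcal P=\mathcal P_{J(\ell-1)}$. It contains any given $\omega$ with probability at most $Jt$.

From now on $\langle\cdot\rangle$ includes the expectation over $\mathcal P$, and $F\approx G$ means $\langle|F-G|\rangle=o(\theta)$. Define
$$\psi(\mathcal E)=I(X;\mathcal E\mid\mathcal P),\qquad\Psi(\mathcal E)=\sum_jI(X_j;\mathcal E\mid\mathcal P).$$
With $\rho=|A\cup D|/m$, we have $m^{-J}\sum_x\mathbf 1_{\mathcal S^x}=\rho^J\le1$. Also $\mathbb E\rho\to1$ by (3).

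*Step 1: the broadcast reveals a fraction $\theta$ of a typical $\mathcal S^x$.* By definition,
$$e_0(\mathcal P\cup\mathcal E)-e_0(\mathcal P)=w(\mathcal E\setminus\mathcal P)-\psi(\mathcal E). \tag{10}$$
Lemma 5, (6) and (9) therefore give
$$\langle\psi(\mathcal S^x)\rangle\ge(1-Jt)\,\mathbb E[w\rho^J]-J\varepsilon/t^J=\theta-o(\theta). \tag{11}$$
On the other hand, (10) and $e_0\ge0$ imply
$$\psi(\mathcal E)\le\theta\mu(\mathcal E)+e_0(\mathcal P)\qquad\text{for all }\mathcal E. \tag{12}$$
For each value of $\mathcal P$, apply Lemma 4 with weights $m^{-J}$ to those sets $\mathcal S^x$ for which $\psi(\mathcal S^x)>\theta\mu(\mathcal S^x)$. Here $h\le1$, so (12) gives
$$\langle(\psi(\mathcal S^x)-\theta\mu(\mathcal S^x))^+\rangle\le\mathbb Ee_0(\mathcal P)\le\varepsilon.$$
Together with (11) and $\langle\mu(\mathcal S^x)\rangle\le1$, this proves
$$\psi(\mathcal S^x)\approx\theta\mu(\mathcal S^x). \tag{13}$$

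*Step 2: decoding.* For every $x$,
$$\psi(\mathcal S^x)\le\psi(\mathcal I_{x_1}\cap\mathcal S^x)+\mu(\mathcal R_{x_1}\cap\mathcal S^x).$$
Sum over $x_2,\dots,x_J$ using Lemma 4, and then use the equality in (5). The bracket of the right side is at most
$$\frac1m\mathbb E\sum_k\big[\psi(\mathcal I_k)+\mu(\mathcal R_k)\big]=\frac1m\mathbb E\sum_k\big[\psi(\mathcal S_k)+\mu(\mathcal R_k\cap\mathcal P)\big]\le L+\theta Jt .$$
The last step uses $\sum_k\psi(\mathcal S_k)\le m\psi(\Omega)\le mL$, again by Lemma 4. By (11), the two sides of the pointwise inequality thus have brackets that differ by $o(\theta)$. With (13) we obtain
$$\theta\mu(\mathcal S^x)\approx\psi(\mathcal I_{x_1}\cap\mathcal S^x)+\mu(\mathcal R_{x_1}\cap\mathcal S^x). \tag{14}$$
This proves (7).

By (3), $\langle\mu(\mathcal R_{x_1}\cap\mathcal S^x)\rangle=\mathbb E[|A\setminus D|\rho^{J-1}]/m=s/m-o(\theta)$. Since $\theta-s/m=\theta/m$, relation (14) gives
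$$\langle\psi(\mathcal I_{x_1}\cap\mathcal S^x)\rangle=\theta/m+o(\theta). \tag{15}$$
If $m\to\infty$, then (14) and (15) give the two-sided form of (7), which implies (8). It remains to prove (8) for fixed $(r,s)$. The implied constants below may depend on $r$, $s$ and $J$.

*Step 3: what $X$ reveals about $\mathcal I_{x_1}\cap\mathcal S^x$ comes from $X_{x_1}$.* Identity (10) also holds with $e_1,\Psi$ in place of $e_0,\psi$. Lemma 5 and (9) therefore give $\langle\Psi(\mathcal S^x)\rangle\ge\theta-o(1)$.

Write $x=(k,x')$. Since $X_k$ depends only on the IVs in $\mathcal I_k$, Lemma 4 yields
$$\sum_kI(X_k;\mathcal I_k\cap\mathcal S^{(k,x')}\mid\mathcal P)=\Psi(\mathcal S^{x'})\ge\frac1m\sum_k\Psi(\mathcal S^{(k,x')}).$$
Hence $\langle I(X_{x_1};\mathcal I_{x_1}\cap\mathcal S^x\mid\mathcal P)\rangle\ge\theta/m-o(1)$. Subtracting this from (15) gives
$$\langle I(X;\mathcal I_{x_1}\cap\mathcal S^x\mid X_{x_1},\mathcal P)\rangle=o(1). \tag{16}$$

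*Step 4: a message reveals little about the data of any other node.* We claim that
$$\mathbb E\sum_{j\ne k}I(X_j;\mathcal I_k\mid\mathcal P)=o(1). \tag{17}$$
Fix $\eta\in(0,1)$. Let $U$ contain each node independently with probability $\eta$, independently of $\mathcal P$. Let $\mathcal I_U$ and $\mathcal S_U$ be the unions of $\mathcal I_k$ and of $\mathcal S_k$ over $k\in U$.

The IVs computed by two or more nodes of $U$ have expected measure $O(\eta^2)$, and $\Psi(\mathcal E)\le r\mu(\mathcal E)$ for all $\mathcal E$. So Lemma 4 gives
$$\eta\,\mathbb E\sum_k\Psi(\mathcal I_k)=\mathbb E\sum_{k\in U}\Psi(\mathcal I_k)\le\mathbb E\Psi(\mathcal I_U)+O(\eta^2).$$
For every $\mathcal E$, Lemma 3 gives
$$\Psi(\mathcal E)-\psi(\mathcal E)\le\sum_jH(X_j\mid\mathcal P)-H(X\mid\mathcal P)\le L-w(\Omega\setminus\mathcal P)\le\varepsilon+\mu(\mathcal P).$$
The IVs in $\mathcal S_U$ are determined by $X$ and those in $\mathcal I_U$. Hence, by (12),
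$$\psi(\mathcal I_U)=\psi(\mathcal S_U)-\mu(\mathcal S_U\setminus(\mathcal I_U\cup\mathcal P))\le\mu(\mathcal I_U)-(1-\theta)\mu(\mathcal S_U)+e_0(\mathcal P)+\mu(\mathcal P).$$
Now $\mathbb E\mu(\mathcal I_U)\le r\eta$ and $\mathbb E\mu(\mathcal S_U)\ge m\eta-O(\eta^2)-o(1)$. Also $r-(1-\theta)m=\theta$. Combining these bounds,
$$\limsup\ \mathbb E\sum_k\Psi(\mathcal I_k)\le\theta+O(\eta),$$
and $\eta$ is arbitrary. The terms with $j=k$ already contribute
$$\mathbb E\sum_kH(X_k\mid\mathcal P)\ge\mathbb Ew(\Omega\setminus\mathcal P)=\theta-o(1).$$
This proves (17).

*Step 5: pairs of nodes.* For $x_1\ne x_2$ let $\mathcal E_x=\mathcal I_{x_1}\cap\mathcal I_{x_2}\cap\mathcal S^x$. By the chain rule,
$$\psi(\mathcal E_x)\le I(X_{x_1};\mathcal I_{x_2}\cap\mathcal S^x\mid\mathcal P)+I(X;\mathcal I_{x_1}\cap\mathcal S^x\mid X_{x_1},\mathcal P).$$
Over such $x$, the first term has bracket $o(1)$ by Lemma 4 and (17). The second has bracket $o(1)$ by (16). Finally,
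$$\psi(\mathcal S^x)\le\psi(\mathcal E_x)+\mu((\mathcal R_{x_1}\cup\mathcal R_{x_2})\cap\mathcal S^x),$$
so (13) gives (8). ∎

## Appendix B. Proof of Theorem 2 and of the Lower Bounds in Theorem 3

Suppose Theorem 2 fails. Counterexamples with $\delta\to0$ have $K\to\infty$, and by Lemma 1 they form an asymptotically optimal sequence. It is therefore enough to prove $N=\Omega(M^{a+1})$ and $Q=\Omega(M^b)$ for such sequences. We call this the *fixed case* and put $\lambda=(r-1)/s=a/b$. The setting of Theorem 3 is the *growing case*.

In Subsections A–C we assume $\lambda<\infty$, so that $\theta\to1/(1+\lambda)\in(0,1)$. Each claim has the form $N=\Omega(M^j)$ or $Q=\Omega(M^j)$, where $j$ is arbitrary if $\lambda$ is irrational. Suppose one of them fails. Pass to a subsequence along which the corresponding ratio $\gamma$, equal to $N/M^j$ or $Q/M^j$, tends to zero.

### A. Sampling the nodes of an IV

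Put $p=1$ in the fixed case and $p=1/m$ in the growing case. In both, $\kappa=pm$ is a constant. Keep each node of $A$ independently with probability $p$ to obtain $B_A$. Independently, obtain $B_D$ from $D$ in the same way. The sets $B_A$ and $B_D$ are independent.

Let $B=B_A\cup B_D$ and $\pi(Y)=\Pr(Y\subseteq B)$. Given $\omega$, nodes belong to $B$ independently, with probabilities that sum to at most $\kappa$. This fact and balance give, for $u\ge1$ and $\pi(Y)>0$,
$$\mathbb E\big[u^{|B\setminus Y|}\mid Y\subseteq B\big]\le e^{(u-1)\kappa},\qquad\pi(\{k\})\le C\kappa/K. \tag{18}$$

We now restate Lemma 6 in terms of $B$. Overlaps are negligible by (3): the set $B$ meets $A\cap D$ with probability $o(1)$, and the pairs $(x,\omega)$ with $\omega\in\mathcal S^x$ and some $x_i\in A\cap D$ contribute $o(1)$ to $\langle\mu(\mathcal S^x)\rangle$.

Suppose that $|Y|=J$ and $Y\subseteq(A\cup D)\setminus(A\cap D)$. Then $\Pr(B=Y\mid\omega)=p^J(1-p)^{m-J}$, with $0^0=1$. This value does not depend on $\omega$ and is at most $\kappa^Jm^{-J}$. On this event, a node $k\in Y$ lies in $B_A$ exactly when $\omega\in\mathcal R_k$. Thus (7) and (8) give
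$$\sum_{|Y|\ge2}\sum_{k\in Y}\big(\Pr(B=Y,\,k\in B_A)-\theta\Pr(B=Y)\big)^+=o(1), \tag{19}$$
$$\sum_Y\sum_{\substack{k,l\in Y\\k\ne l}}\big(\theta\Pr(B=Y)-\Pr(B=Y,\,\{k,l\}\cap B_A\ne\emptyset)\big)^+=o(1). \tag{20}$$
Lemma 6 handles each fixed size of $Y$, and (18) makes the contribution of large sizes uniformly small.

### B. Clusters

For disjoint $Y,Y'$ with $\pi(Y\cup Y')>0$, define
$$i(Y;Y')=\ln\frac{\pi(Y\cup Y')}{\pi(Y)\pi(Y')}.$$
Given $\tau>0$, call a node set $W$ with $\pi(W)>0$ *regular* if all disjoint, possibly empty, $Y_0,Y_1,Y_2\subseteq W$ satisfy
$$i(Y_0\cup Y_1;Y_2)\ge i(Y_0;Y_2)-\tau,\qquad i(Y_1;Y_2)\notin(\tau,3\tau]. \tag{21}$$
Subsets of regular sets are regular. Write $Y\perp Y'$ if $Y$ and $Y'$ are disjoint and $i(Y;Y')\le\tau$. Let $G$ be the event that $B$ is regular and $B_A\perp B_D$.

**Lemma 7.** *One can choose $\tau\to\infty$ so that $e^{j\tau}\gamma\to0$ and $\Pr(G)\to1$.*

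*Proof.* Sum $\exp\big(i(Y_0;Y_2)-i(Y_0\cup Y_1;Y_2)\big)$ over all disjoint triples of subsets of $B$. By (18), the expectation of this sum is at most
$$\sum_{Y_0,Y_1,Y_2}\frac{\pi(Y_0\cup Y_1)\,\pi(Y_0\cup Y_2)}{\pi(Y_0)}\le e^{2\kappa}\sum_{Y_0}\pi(Y_0)\le e^{3\kappa}.$$
By Markov's inequality, the first condition in (21) fails in $B$ with probability at most $e^{3\kappa-\tau}$.

The expected number of ordered disjoint pairs of subsets of $B$ is $\mathbb E3^{|B|}\le e^{2\kappa}$. For an integer $R$, the intervals $(\tau,3\tau]$ with $\tau\in\{R,3R,\dots,3^{R-1}R\}$ are disjoint. So for one such $\tau$ the second condition fails with probability at most $e^{2\kappa}/R$.

The sets $B_A$ and $B_D$ are disjoint with probability $1-o(1)$. By independence, $\Pr(B_A=Y,B_D=Y')\le\pi(Y)\pi(Y')$. This is less than $e^{-\tau}\pi(Y\cup Y')$ when $i(Y;Y')>\tau$. The total probability of such pairs is therefore at most $e^{2\kappa-\tau}$.

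It remains to let $R\to\infty$ slowly enough. ∎

Inside a regular set, the relation $\perp$ obeys two of the classical axioms of independence [16]:

- (I1) If $Y_0\cup Y_1\perp Y_2$, then $Y_0\perp Y_2$.
- (I2) If $Y_0\perp Y_1$ and $Y_0\cup Y_1\perp Y_2$, then $Y_0\perp Y_1\cup Y_2$.

For (I1), the first condition in (21) gives $i(Y_0;Y_2)\le2\tau$. For (I2), it gives $i(Y_1;Y_2)\ge-\tau$, and hence
$$i(Y_0;Y_1\cup Y_2)=i(Y_0;Y_1)+i(Y_0\cup Y_1;Y_2)-i(Y_1;Y_2)\le3\tau .$$
In both cases the second condition lowers the bound to $\tau$.

Say that $Y\subseteq W$ *splits* a regular set $W$ if $Y\perp W\setminus Y$. If $Y$ and $Y'$ split $W$, then $Y\cap Y'\perp Y\setminus Y'$ by (I1), so $Y\cap Y'$ splits $W$ by (I2). The splitting sets therefore form a Boolean algebra. We call its atoms the *clusters* of $W$.

Suppose $Y$ splits $W$. By (I1) and (I2), a subset of $Y$ splits $Y$ if and only if it splits $W$. Hence, on $G$, the clusters of $B$ are exactly those of $B_A$ together with those of $B_D$.

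**Lemma 8.** *Suppose that, with probability bounded away from zero, $G$ holds and $B_A$ has at least $j$ clusters. Then $Q=\Omega(e^{-j\tau}M^j)$. The same holds with $B_D$ and $N$ in place of $B_A$ and $Q$.*

*Proof.* Form a set $Y$ by picking one node from each of $j$ clusters. By (I1) and (18), $\pi(Y)\le e^{j\tau}(C\kappa/K)^j$. At most $Qm^j$ sets of size $j$ lie inside some $\mathcal A_q$. By the union bound, $B$ contains such a set with so small a value of $\pi$ with probability at most $Qe^{j\tau}(C\kappa/M)^j$. The argument for $N$ is identical. ∎

Since $e^{j\tau}\gamma\to0$, we reach a contradiction once we find the required number of clusters, with probability bounded away from zero along a subsequence.

### C. Counting clusters

Call a cluster *large* if it has at least two nodes. Let $Y^*$ be the union of the large clusters of $Y$. An irregular set is regarded as having no clusters.

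If $k\ne l$ lie in one cluster of $B$, then on $G$ either both lie in $B_A$ or neither does. Also $\mathbb E[|B|\mathbf 1_{G^c}]\to0$ by (18). So (19) and (20) combine to give
$$\sum_Y\sum_{k\in Y^*}\big|\Pr(B=Y,\,k\in B_A)-\theta\Pr(B=Y)\big|=o(1).$$
Consequently, for any weights with $|\varphi(Y,k)|\le1$,
$$\mathbb E\sum_{k\in B^*}\varphi(B,k)\big(\mathbf 1_{k\in B_A}-\theta\big)=o(1). \tag{22}$$

Let $\alpha$ and $\beta$ be the numbers of large clusters of $B_A$ and of $B_D$. They are independent. Fix $z\in(0,1]$. If $Y$ has $c$ large clusters, let $\varphi(Y,k)$ be $z^c$ divided by the size of the cluster of $k$. Then (22) becomes
$$\mathbb E\big[\big((1-\theta)\alpha-\theta\beta\big)z^{\alpha+\beta}\big]=o(1). \tag{23}$$

Pass to a subsequence along which $\alpha$ and $\beta$ converge in law. Let $f$ and $g$ be the probability generating functions of the limits. They are entire by (18). Equation (23) gives $fg'=\lambda f'g$ on $(0,1]$, and hence everywhere. Since $f(1)=g(1)=1$,
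$$g(z)=f(z)^\lambda\qquad(z>0).$$
Both series have nonnegative coefficients. Comparing their growth as $z\to\infty$ gives
$$\deg g=\lambda\deg f,$$
where a series that is not a polynomial has degree $\infty$. There are three possibilities.

*Both degrees are zero.* Then all clusters are single nodes with probability $1-o(1)$. In the fixed case, $B_A$ has $s\ge b$ clusters and $B_D$ has $r\ge a+1$. In the growing case, $|B_A|$ and $|B_D|$ converge to Poisson variables with positive means. Each is therefore at least $j$ with probability bounded away from zero.

*Both degrees are infinite.* Then each of $\alpha$ and $\beta$ is at least $j$ with probability bounded away from zero.

*Both degrees are finite and positive.* Then $\lambda$ is rational, say $a/b$ in lowest terms. It follows that $\deg f\ge b$ and $\deg g\ge a$. So each of the events $\alpha\ge b$ and $\beta\ge a$ has probability bounded away from zero.

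This supplies all the required clusters except one. In the fixed case, under the third possibility, we still need an $(a+1)$st cluster in $B_D$.

Let $F$ be the event that $B$ has exactly $\deg f+\deg g$ large clusters. It is determined by $B$. Up to probability $o(1)$ it equals $\{\alpha=\deg f,\ \beta=\deg g\}$, so $\Pr(F)$ has a positive limit.

Put $n_A=|B^*\cap B_A|\le s$ and $n_D=|B^*\cap B_D|$. Taking $\varphi=\mathbf 1_F$ in (22) gives
$$\mathbb E[\mathbf 1_Fn_D]=\lambda\,\mathbb E[\mathbf 1_Fn_A]+o(1)\le(r-1)\Pr(F)+o(1).$$
Hence $\Pr(F,\ n_D<r)\ge\Pr(F)/r-o(1)$. In the fixed case $|B_D|=r$. So, with probability bounded away from zero, $B_D$ has a single-node cluster in addition to $\deg g\ge a$ large ones.

In every case Lemma 8 contradicts $e^{j\tau}\gamma\to0$. This proves Theorem 2 and parts 1 and 2 of Theorem 3. ∎

### D. The case $\lambda=\infty$

Here $\theta\to0$ and $r/m\to1$. Put $\nu_J(x)=r^{-J}\Pr(x_1,\dots,x_J\in D)$. This is a probability distribution on $[K]^J$ supported on at most $Nr^J$ tuples.

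Fix $J\ge2$ and write $x=(x_1,x')$. We have $\mu(\mathcal S^x)\ge r^J\nu_J(x)$. By balance and the independence of $A$ and $D$,
$$\mu(\mathcal R_{x_1}\cap\mathcal S^x)\le\frac{Cs}{K}\,r^{J-1}\nu_{J-1}(x')+\Pr\big(\omega\in\mathcal S^x,\ x_1\in A,\ x_i\in A\text{ for some }i\ge2\big).$$
The last term has bracket at most $J(s/m)^2=o(\theta)$. Apply the two-sided form of (7) and divide by $\theta(r/m)^J$. Since $s/(\theta r)\to1$, we obtain
$$\sum_x\Big(\nu_J(x)-\frac{2C}{K}\nu_{J-1}(x')\Big)^+=o(1).$$
Balance gives $\nu_1\le C/K$. Induction on $J$ then yields $\sum_x(\nu_J(x)-(2C/K)^J)^+=o(1)$. Summing over the support of $\nu_J$ gives
$$N\,(2Cr/K)^J\ge1-o(1).$$
Thus $N=\Omega(M^J)$ for every $J$, which is part 3 of Theorem 3. ∎

## Appendix C. The Constructions in Theorem 3

Let $\lambda=a/b$, and now put $d=\lceil s/b\rceil$ and $\Lambda=\lfloor K/d\rfloor$. Then $d\to\infty$, $\Lambda=\Theta(M)$ and $r=ad+o(d)$. Use the groups and functions of Section V, so that $Q=O(M^b)$. We first give two base schemes, in which only designated holders of a file, called *helpers*, transmit.

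*General case.* Use the files $(\mathcal H,j)$ of Section V, with helper $j$. There are $O(K\Lambda^a)$ of these, so we thin them out: fix one node in each group, and keep only the files whose helper is one of these $\Lambda$ nodes. This leaves $(\Lambda-a)\binom\Lambda a=O(M^{a+1})$ files, and each node stores a fraction at most $(a+1)/\Lambda$ of them. Perform Round 1. The IVs left for Round 2 form a fraction $O(1/\Lambda)$ of all IVs, and their helpers send them uncoded.

*The case $r/\sqrt K\to\infty$.* Here $\Lambda=o(d)$ and $\Lambda^2=o(K)$. Use one file for each $a$-set $\mathcal H$, stored by its groups. To each $(a+1)$-set $\mathcal Z\subset[\Lambda]$ assign a helper, which also stores the files $\mathcal Z\setminus\{g\}$ for $g\in\mathcal Z$. Spread these duties evenly over the nodes. Each node gains $O(\Lambda^{a-1})$ files, and each file has at most $\Lambda$ helpers. Apply Lemma 2 to every class $\mathcal U$, with $z_{\mathcal Z}$ sent by the helper of $\mathcal Z$.

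In both base schemes each node stores a fraction $O(r/K)$ of the files, and the load is at most $b/(a+b)+o(1)=\theta+o(1)$. Each file has at most $r+\Delta$ holders, counting helpers and group members separately, for some integer $\Delta$ with $1\le\Delta=o(d)$. It remains to make the replication exactly $r$ and $s$.

Choose an integer $h\to\infty$ with $h\le\min\{d/\Delta,\log M\}$, and fix $h$ disjoint $\Delta$-subsets in every group. Replace each file by $h$ distinct files with the same holders. Withhold the $i$th of these from the $i$th subset of each of its groups, while helpers keep all $h$. Every file now has at most $r$ holders.

For each original file and each function, one helper broadcasts the XOR of the $h$ corresponding IVs. A former holder lacks at most one of them and recovers it. This adds $1/h=o(1)$ to the load. The base scheme is run on each of the $h$ layers, and the number of files grows by the factor $h=M^{o(1)}$.

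Next, give each file exactly $r$ holders by repeatedly adding a least loaded node that does not yet store it. Such a node stores at most $rN/(K-r)$ files, and $rN/K$ is bounded away from zero, so the sequence remains balanced. Finally, remove $bd-s$ nodes from the assignment of each function. Neither change increases the load, and Lemma 1 gives $L/\theta\to1$. ∎
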